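\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\cT}{\mathcal T}
\newcommand{\Eo}{\mathcal E^{\rm o}}
\newcommand{\Ed}{\mathcal E^{\rm d}}
\newcommand{\fb}{\mathfrak b}
\newcommand{\fe}{\mathbf e}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Convergence Rate of Eigenvector Empirical Spectral Distribution:\\ the $n^{-1/2}$ Barrier and Random Regular Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xia and Bai conjectured that $n^{-1/2}$ is the best possible convergence rate of the eigenvector empirical spectral distribution (VESD) of an $n\times n$ Wigner matrix. We show that no variance profile removes this barrier, and that random regular graphs break it. First, let the entries of a real symmetric matrix be deterministic multiples of independent copies of a standardized variable with finite 16th moment, and let its norm be bounded with probability tending to one. Then, with probability bounded below, the VESD of some coordinate vector is at Kolmogorov distance at least $cn^{-1/2}$ from the semicircle law. Second, for the uniform random $d$-regular graph with fixed $d\ge3$, the distance between the VESD of a coordinate vector and the Kesten--McKay law is asymptotic in probability to
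\[
\frac2\pi\sqrt{\frac{2(d-1)\log(d-1)}{d}}\;\sqrt{\frac{\log\log n}{n\log n}}.
\]
We find the exact rate for every vector with $s\le n^{1/2-\delta}$ nonzero coordinates of equal modulus, and the constant depends on $\log s/\log n$. For these vectors Silverstein's eigenvector process tends to zero rather than to a Brownian bridge, and the rescaled fluctuations of the VESD at distinct points are asymptotically independent Gaussians.

\medskip\noindent{\bf Keywords:} Eigenvectors, Empirical spectral distribution, Convergence rate, Random regular graphs, Kesten--McKay law
\end{abstract}

\section{Introduction and main result}

Let $W$ be an $n\times n$ real symmetric matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. For a unit vector $x\in\mathbb R^n$, let $y_1,\dots,y_n$ be its coordinates in a corresponding orthonormal eigenbasis. The empirical spectral distribution (ESD) and the eigenvector empirical spectral distribution (VESD) of $W$ are
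\[
F^W(u)=\frac1n\sum_{i=1}^n{\rm I}(\lambda_i\le u),\qquad H_x(u)=\sum_{i=1}^ny_i^2\,{\rm I}(\lambda_i\le u).
\]
For Wigner matrices with finite fourth moment, both converge to the semicircle law $F$ on $[-2,2]$ \cite{BP}. Their difference is a time change of Silverstein's process \cite{Sil}
\[
Q_n(\tau)=\sqrt{\frac n2}\sum_{i\le n\tau}\Big(y_i^2-\frac1n\Big),\qquad 0\le\tau\le1 .
\]
If the matrix of eigenvectors is Haar distributed, $Q_n$ converges to a Brownian bridge, and $H_x-F^W$ has order $n^{-1/2}$. Bao, Pan and Zhou \cite{BPZ} proved the same limit for a class of Wigner matrices and vectors.

Xia and Bai \cite{XB} studied the Kolmogorov distance $\|H_x-F\|=\sup_u|H_x(u)-F(u)|$ for Wigner matrices. They obtained the rate $n^{-1/2}$ for the expected VESD under ten moments, and the rate $n^{-1/4}$ in probability under eight. They conjectured that $n^{-1/2}$ is the best possible rate for the VESD, and their simulations indicated that the rate does not depend on $x$. When all moments are finite, the isotropic local law \cite{BEKYY} gives the rate $n^{-1/2+\epsilon}$. Xi, Yang and Yin \cite{XYY} proved this rate for sample covariance matrices under eight moments.

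This article asks whether another choice of the random matrix can do better than $n^{-1/2}$. Changing the variances of independent entries does not help, even if most of them are set to zero. The obstruction comes from cycles of length four, which suggests looking at matrices with few short cycles.

Let $\cG$ be a uniformly random simple $d$-regular graph on $n$ vertices, where $d\ge3$ is fixed and $nd$ is even. Put $q=d-1$, and let $W$ be the adjacency matrix divided by $\sqrt q$. The ESD converges to the Kesten--McKay law $F_d$, whose density is
\[
f_d(u)=\Big(\frac dq-\frac{u^2}d\Big)^{-1}\frac{\sqrt{4-u^2}}{2\pi},\qquad |u|\le2 .
\]
This ensemble resembles the Gaussian orthogonal ensemble in many respects. Its eigenvectors are delocalized \cite{BHY,HY} and display Gaussian wave behavior \cite{BS,HHY}, and its local eigenvalue statistics are universal \cite{HMY2,HHW}. The VESD of a vertex was considered in \cite{Gei}. The local law of Huang and Yau \cite{HY} bounds its distance to $F_d$ by $n^{-c}$ for a small $c>0$. We know of no earlier result that determines the order of this distance.

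Our results are the following.

\begin{thm}\label{thm1}
Let $X$ be real with $\E X=0$, $\E X^2=1$ and $\E X^{16}<\infty$. There is $p>0$, depending only on the law of $X$, with the following property. Let $W$ be an $n\times n$ symmetric matrix with $W_{ij}=a_{ij}X_{ij}$ for $i\le j$, where the $a_{ij}$ are arbitrary real numbers and the $X_{ij}$ are independent copies of $X$. Then there is a coordinate vector $\fe_i$ such that, for all $K\ge2$,
\[
\PP\Big(\|H_{\fe_i}-F\|\ge\frac1{1600K^4\sqrt n}\Big)\ge p-\PP(\|W\|>K).
\]
\end{thm}

\begin{thm}\label{thm2}
Fix $d\ge3$ and $0<\delta<1/2$, and let $W$ be the normalized adjacency matrix of $\cG$. Let $x=x_n$ be a deterministic vector with $s=s_n\le n^{1/2-\delta}$ nonzero coordinates, each equal to $\pm s^{-1/2}$. Put $g=\log_q(n/s^2)$. Then
\[
\sqrt{\frac{ng}{\log g}}\;\|H_x-F_d\|\longrightarrow\frac2\pi\sqrt{\frac{2(d-1)}d}\qquad\text{in probability}.
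\]
The same holds with $F^W$ in place of $F_d$.
\end{thm}

\begin{thm}\label{thm3}
Under the assumptions of Theorem \ref{thm2}, fix distinct $u_1,\dots,u_r\in(-2,2)$. The variables $\sqrt{ng}\,(H_x(u_i)-F_d(u_i))$ converge jointly in distribution to independent centered Gaussian variables with variances $\frac2\pi\sqrt{4-u_i^2}\,f_d(u_i)$.
\end{thm}

\begin{rem}
The sum $\sum_{i\le k}(y_i^2-1/n)$ is at most $\|H_x-F_d\|+\|F^W-F_d\|$ in modulus. Hence Theorem \ref{thm2} gives $\sup_\tau|Q_n(\tau)|\to0$ in probability. In this sense the weights $y_i^2$ are spread more evenly than those of a Haar matrix. The conjecture of \cite{XB} is not contradicted, since the entries of $W$ are dependent and the limit law is $F_d$.
\end{rem}

\begin{rem}
Here the rate depends on the vector. If $x$ is uniform on the sphere and independent of $\cG$, then so is $(y_i)$, and the rate is exactly $n^{-1/2}$. The exponent $1/2$ in the condition on $s$ cannot be increased: for $x=s^{-1/2}(\fe_1+\dots+\fe_s)$, the eigenvalue $d/\sqrt q>2$ carries mass $s/n$.
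\end{rem}

\begin{rem}
The following heuristic explains the rate. In the basis of orthogonal polynomials of $F_d$, the $k$th coefficient of $H_x$ counts non-backtracking walks of length $k$ between points of the support of $x$; see \cite{Sod}. For Haar eigenvectors, this coefficient contributes a variance of order $1/(nk^2)$ to $H_x(u)$. In $\cG$ there is typically no such walk until $k$ is close to $g$. The Brownian bridge therefore loses its first $g$ modes, and a variance of order $1/(ng)$ remains.
\end{rem}

The proof of Theorem \ref{thm1} uses the four-cycle count of K\H ov\'ari, S\'os and Tur\'an \cite{KST}. Theorems \ref{thm2} and \ref{thm3} take as input the local law of \cite{HY} and the eigenvalue rigidity of Huang, McKenzie and Yau \cite{HMY1,HMY2}. Lemma \ref{resample} is a version of the local resampling of \cite{BHY,HY}. Its expansion around the tree, and the recursion in Lemma \ref{Lambda}, are modelled on arguments in \cite{HMY1,HMY2}. Those works resample $n^c$ edges for a small $c$. We resample almost $\sqrt n$ edges, which turns the fluctuation into a degenerate $U$-statistic of the kind studied by de Jong \cite{dJ}.

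Section \ref{strategy} describes the strategy. Theorem \ref{thm1} is proved in Section \ref{proof1}, and Theorems \ref{thm2} and \ref{thm3} in Section \ref{proof23}. Auxiliary lemmas are proved in Section \ref{app1}, quoted results are stated in Section \ref{app2}, and the resampling is carried out in Section \ref{last}.

\emph{Notation.} For vectors and matrices, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_{HS}$ is the Hilbert--Schmidt norm. We write $z=u+i\eta$. Constants $c,C>0$ may depend on $d$ and $\delta$, and outside Section \ref{proof1} we take $n$ large. Note that $g\asymp\log n$. A quantity is \emph{negligible} if it is $O((\log n)^{-A})$ for every $A$.

\section{Proof Strategy}\label{strategy}

This section prepares the proof of Theorems \ref{thm2} and \ref{thm3}. We may assume that $x$ is supported on $\{1,\dots,s\}$. Let $t=t(z)$ be the root of $t+1/t=z$ with $|t|<1$. The Stieltjes transform of $F_d$ is
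\[
m_d(z)=-\frac t{1-t^2/q},
\]
and the resolvent of the infinite $d$-regular tree has entries $m_d\,(t/\sqrt q)^{\dist(a,b)}$. Its restriction to an edge is the matrix $P$ given by
\[
P=m_d\begin{pmatrix}1&t/\sqrt q\\ t/\sqrt q&1\end{pmatrix},\qquad
P^{-1}=\begin{pmatrix}-1/t&1/\sqrt q\\ 1/\sqrt q&-1/t\end{pmatrix}.
\]
Put $G(z)=(W-z)^{-1}$ and $Y(z)=x^TG(z)x-m_d(z)$. By monotonicity, $\|H_x-F_d\|$ is the supremum over $|u|\le2$. Since we want the exact constant, we use an inversion formula rather than a Berry--Esseen inequality.

\begin{lem}\label{smooth}
Let $\eta_*=n^{-1/2}(\log n)^{-2}$. If $|Y(u+i\eta)|\le C$ for all $\eta\ge\eta_*$, then
\[
H_x(u)-F_d(u)=-\frac1\pi\Re\int_{\eta_*}^\infty Y(u+i\eta)\,d\eta+O\Big(\frac1{\sqrt n\log n}\Big).
\]
\end{lem}
\begin{proof}
The real part of the integral is $\int\arctan((\lambda-u)/\eta_*)\,d(H_x-F_d)(\lambda)$. The function $\frac12-\frac1\pi\arctan((\lambda-u)/\eta_*)$ differs from ${\rm I}(\lambda\le u)$ by at most $\min(1,\eta_*/|\lambda-u|)$. Both measures give mass at most $C\eta$ to $[u-\eta,u+\eta]$ for $\eta\ge\eta_*$. A dyadic sum bounds the error by $C\eta_*\log n$.
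\end{proof}

Let $T=dq^{1/\delta}$ and $\cD=\{z:|u|\le2.1,\ n^{-3/5}\le\eta\le2T\}$. Note that $d/\sqrt q>2.12$. Consider a $d$-regular graph $\cG'$ on $N\in[n/2,n]$ vertices, with normalized adjacency matrix $W'$ and resolvent $G'$. We call it \emph{typical} if the following hold.
\begin{itemize}
\item[(T1)] $\max_{i\ge2}|\lambda_i(W')|\le2+n^{-1/2}$ and $\|F^{W'}-F_d\|\le n^{-9/10}$.
\item[(T2)] $|G'_{ab}(z)|\le Cq^{-\dist(a,b)/2}+n^{-\fb}$ for all $a,b$ and $z\in\cD$.
\item[(T3)] Except for at most $n^{1/10}$ \emph{exceptional} vertices $a$, we have $|G'_{ab}(z)-m_d(t/\sqrt q)^{\dist(a,b)}|\le n^{-\fb}$ for all $b$ and $z\in\cD$.
\end{itemize}
By Section \ref{app2}, for suitable constants $C$ and $\fb\in(0,1/100)$, a uniformly random $\cG'$ is typical with probability at least $1-n^{-9/10}$.

Given $\cG'$, a \emph{sample} consists of independent uniform directed edges $\omega_\alpha=(a_\alpha,b_\alpha)$, $1\le\alpha\le M$. Let $\cE(z)$ be the $2M\times2M$ matrix with $2\times2$ blocks
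\[
\cE_{\alpha\beta}=G'_{\omega_\alpha\omega_\beta}-\delta_{\alpha\beta}P .
\]
The next lemma, proved in Section \ref{last}, expresses $Y$ through $\cE$.

\begin{lem}\label{resample}
Let $\ell\ge1$, $L=sdq^\ell\le\sqrt n$ and $M=L/2$. There is a deterministic $N\in[n-2L,n]$, and a coupling of $\cG$ with a uniform $d$-regular graph $\cG'$ on $N$ vertices and a sample of size $M$, with the following properties outside an event of probability $O(L^2/n)$. The balls of radius $\ell+1$ around $1,\dots,s$ are disjoint trees, and for every $z\in\cD$ with $\ell\|\cE(z)\|\le c$:

(a) For a deterministic vector $v$ with blocks $\sigma_\alpha(1,1)^T$, $\sigma_\alpha=\pm1$,
\begin{equation}\label{lin}
Y=\frac d{qL}\,\frac{t^{2\ell+2}}{(1+t/\sqrt q)^2}\;v^T\cE v+O\Big(\frac{\ell\|\cE v\|^2}L\Big).
\end{equation}

(b) If $s=1$, the vertex $1$ and its neighbors can be numbered so that, for any two of them,
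\[
\big|G_{ab}-m_d(t/\sqrt q)^{\dist(a,b)}\big|\le CL^{-1}\big(|v_a^T\cE v_b|+\ell\|\cE v_a\|\,\|\cE v_b\|\big).
\]
Here the $v_a$ are deterministic vectors, depending on $z$, with entries of modulus at most $1$.
\end{lem}

To estimate $\cE$, choose an integer $R\ge1$ with $q^R\le n^{2\fb}$. Let $\Ed$ be the block diagonal part of $\cE$. Let $\Eo$ be the off-diagonal part, with the block $(\alpha,\beta)$ replaced by zero when $\dist(\omega_\alpha,\omega_\beta)\le R$. Let $\Omega_R$ be the event that all these distances exceed $R$. On $\Omega_R$ we have $\cE=\Ed+\Eo$. Put
\[
\mu=\frac{M^2}{n\eta},\qquad \zeta=\frac{M^2q^R}n,\qquad\text{so that}\quad\PP(\Omega_R^c)\le C\zeta .
\]
For vectors $v,v'$ with entries of modulus at most $1$, we use the norm
\[
\cN(B)=|v^TBv'|+\|Bv\|+\|Bv'\|+\|B\|_{HS}.
\]
In Section \ref{proof23} we always take $v'=v$.

At a small scale $\eta$ we take $L$ slightly larger than $\sqrt n\,\eta$ and show that $|Y|\le1/L$. These scales contribute nothing in the limit. For the remaining scales we take $L$ within a power of $\log n$ of $\sqrt n$. Then $v^T\cE v$ is nearly Gaussian, and the factor $t^{2\ell+2}$ in \eqref{lin} removes the first $g$ modes.

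\section{Proof of Theorem \ref{thm1}}\label{proof1}

Let $\epsilon$ be the largest $L^2$ norm of the $2n$ variables $(W^2)_{ii}-1$ and $(W^4)_{ii}-2$. We claim that $\epsilon\ge1/(400\sqrt n)$. We may assume $\epsilon\le1/200$.

Put $S_{ij}=\E W_{ij}^2$ and $r_i=\sum_jS_{ij}^2$. The product $W_{ij}W_{jk}W_{kl}W_{li}$ has mean zero unless $i=k$ or $j=l$. Therefore
\[
\E\tr W^4=2\sum_i\E\big((W^2)_{ii}\big)^2-\sum_{i,j}\E W_{ij}^4,
\]
and so
\[
\frac1n\sum_ir_i\le\frac1n\sum_{i,j}\E W_{ij}^4\le2(1+\epsilon)^2-(2-\epsilon)\le7\epsilon .
\]
At most $n/10$ indices have $r_i>70\epsilon$. Let $B$ be obtained from $S$ by setting their rows and columns, and the diagonal, to zero. The row sums of $S$ lie in $[1-\epsilon,1+\epsilon]$, and $\sum_iS_{ii}\le n\sqrt{7\epsilon}$. Hence
\[
\sum_{i,j}B_{ij}\ge n\Big(1-\epsilon-\frac{1+\epsilon}5-\sqrt{7\epsilon}\Big)\ge\frac n2 .
\]
It follows that $\|B\|\ge1/2$ and $\tr B^4\ge1/16$. The terms of $\tr B^4$ with $i=k$ or $j=l$ sum to at most $2n(70\epsilon)^2$. In all other nonzero terms the four indices are distinct.

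Each four-cycle $(i,j,k,l)$ through $i$ gives a monomial $W_{ij}W_{jk}W_{kl}W_{li}$. It occurs twice in $(W^4)_{ii}$ and is orthogonal to every other monomial of degree at most four. By Bessel's inequality,
\[
n\epsilon^2\ge\sum_i\E\big((W^4)_{ii}-2\big)^2\ge2\sum_{i,j,k,l\ {\rm distinct}}S_{ij}S_{jk}S_{kl}S_{li}\ge\frac18-19600\,n\epsilon^2 .
\]
This proves the claim.

Let $f$ be one of the $2n$ variables with norm $\epsilon$, and let $i$ be its index. By Lemma \ref{hyper} and the Paley--Zygmund inequality, $\PP(|f|\ge\epsilon/2)\ge p:=9/(16C_X)$. Now $f=\int\lambda^k\,d(H_{\fe_i}-F)$ with $k=2$ or $4$. On the event $\|W\|\le K$, integration by parts gives $|f|\le2K^4\|H_{\fe_i}-F\|$. The theorem follows. \qed

\section{Proof of Theorem \ref{thm2} and Theorem \ref{thm3}}\label{proof23}

Put $\kappa=\min(\fb,\delta)/10$ and $\eta_0=(\log n)^{-8/\kappa}$.

\medskip\noindent\textbf{Step 1. Small scales.} We show that, with probability $1-o(1)$,
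\begin{equation}\label{small}
|Y(u+i\eta)|\le Cn^{-1/2}\eta^{-1+\kappa}\qquad\text{for all }|u|\le2,\ \eta_*\le\eta\le\eta_0 .
\end{equation}
Fix $\eta\in[\eta_*,\eta_0]$. Put $L_\eta=\sqrt n\,\eta^{1-\kappa}$ and $\cD_\eta=\{|\Re z|\le2,\ \eta\le\Im z\le2\eta\}$. It suffices to show that $\sup_{\cD_\eta}|Y|\le1/L_\eta$ with probability $1-O(\eta^\kappa)$, and then to sum over dyadic $\eta$. Choose $R$ with $q^R\asymp\eta^{-4\kappa}$. There are two cases.

\emph{Case A: $sdq\le L_\eta$.} Apply Lemma \ref{resample} with the largest $\ell$ for which $L\le L_\eta$.

\emph{Case B: $sdq>L_\eta$.} Take a uniform $\cG'$ on $N=n$ vertices and $M=s$, and let $v$ have blocks $(\sqrt s\,x_\alpha,0)^T$. The vertices $a_\alpha$ are independent and uniform, so they are distinct with probability $1-O(s^2/n)$. By invariance under relabelling, we can couple so that $Y=M^{-1}v^T\cE v$ on this event.

In both cases $\tau:=M/L_\eta\ge c$, and near $\cD_\eta$
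\[
\mu\le C\tau^2\eta^{1-2\kappa},\qquad\zeta\le C\tau^2\eta^{2-6\kappa},\qquad\zeta\le C\eta^\kappa .
\]
The last bound uses $\tau\le1$ in Case A and $s\le n^{1/2-\delta}$ in Case B. Thus, outside an event of probability $O(\eta^\kappa)$, the coupling succeeds, $\cG'$ is typical, $\Omega_R$ holds, and no sampled vertex is exceptional. All expectations below are restricted to typical $\cG'$.

Lemma \ref{moments} gives $\E\cN(\Eo)^4\le C\tau^4\eta^{1+2\kappa}$ on the $\eta/2$-neighborhood of $\cD_\eta$. This neighborhood has area $O(\eta)$. The matrices $\Eo$ and $\Ed$ are analytic in $z$, so powers of their norms are subharmonic. By the submean inequality on discs of radius $\eta/2$, taking the supremum over $\cD_\eta$ costs a factor $C/\eta$. Hence
\[
\E\sup_{\cD_\eta}\cN(\Eo)^4\le C\tau^4\eta^{2\kappa}.
\]
If $L_\eta\le n^{\fb/2}$, then (T3) gives $\cN(\Ed)\le CMn^{-\fb}\le C\tau n^{-\fb/2}$. If $L_\eta>n^{\fb/2}$, then Lemmas \ref{moments} and \ref{Lambda} give
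\begin{align*}
\E\sup_{\cD_\eta}\cN(\Ed)^2&\le\frac C\eta\Big(\frac M{n\eta}+\frac M{n^{4/5}}+\frac{M^2}{n^{9/5}\eta^2}\Big)\\
&\le C\tau^2\Big(\frac{\eta^{-2\kappa}}{L_\eta}+\frac{\eta^{-\kappa}}{n^{3/10}}+\frac{\eta^{-1-2\kappa}}{n^{4/5}}\Big)\le C\tau^2\eta^{2\kappa},
\end{align*}
where we used $\eta\ge n^{-3/5}$. By Markov's inequality, $\sup_{\cD_\eta}\cN(\cE)\le2\tau\eta^{\kappa/4}$ with probability $1-O(\eta^\kappa)$.

In Case B this gives $|Y|\le2\eta^{\kappa/4}/L_\eta$. In Case A we have $\ell\,\cN(\cE)\le C\eta_0^{\kappa/4}\log n\to0$, so \eqref{lin} applies and gives $|Y|\le C\eta^{\kappa/4}/L_\eta$. This proves \eqref{small}.

\medskip\noindent\textbf{Step 2. Large scales.} From now on, use Lemma \ref{resample} with $L\asymp\sqrt n\,\eta_0^4$, and take $R=1$. Then $2\ell=g-O(\log g)\ge\delta\log_qn$.

When the balls in that lemma are disjoint trees, $H_x$ and $F_d$ have the same moments up to order $2\ell$. Expanding in powers of $1/z$, and using $\|W\|\le d$ and the choice of $T$, we get
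\begin{equation}\label{far}
\int_T^\infty|Y(u+i\eta)|\,d\eta\le C/n .
\end{equation}

Let $\cD_0=\{|u|\le2,\ \eta_0\le\eta\le T\}$. Lemmas \ref{moments} and \ref{Lambda}, with the submean inequality on discs of radius $\eta_0/2$, give
\[
\E\sup_{\cD_0}\cN(\Eo)^2\le C\eta_0^{-3}L^2/n\le C\eta_0^5,\qquad\E\sup_{\cD_0}\cN(\Ed)^2\le n^{-1/4}.
\]
So with probability $1-o(1)$, we have $\cN(\Eo)\le\eta_0^{9/4}$ and $\cN(\Ed)\le n^{-1/10}$ on $\cD_0$. Then \eqref{lin} holds on $\cD_0$. It shows that $|Y|\le1$ there. It also shows that the remainder and the contribution of $\Ed$ are $O(n^{-1/2}/\log n)$.

Let $\Pi$ be the projection orthogonal to the constant vector, and put $\chi_\alpha=\fe_{a_\alpha}+\fe_{b_\alpha}$. The entries of $G'-G'\Pi$ are $O(1/n)$, so they contribute $O(L/n)$ to $Y$. Therefore, with probability $1-o(1)$ and uniformly on $\cD_0$,
\begin{equation}\label{large}
Y=\frac d{qL}\,\frac{t^{2\ell+2}}{(1+t/\sqrt q)^2}\sum_{\alpha\ne\beta}\sigma_\alpha\sigma_\beta\,\chi_\alpha^TG'\Pi\chi_\beta+O\Big(\frac1{\sqrt n\log n}\Big).
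\end{equation}

\medskip\noindent\textbf{Step 3. Expansion into modes.} Define polynomials $r_j$ by
\[
\sum_{j\ge0}r_j(\lambda)t^j=\frac{\psi(t)}{1-\lambda t+t^2},\qquad\psi(t)=\frac{1-t/\sqrt q}{1+t/\sqrt q}=\sum_{i\ge0}\psi_it^i .
\]
Since $\lambda-z=-(1-\lambda t+t^2)/t$, we have
\[
\frac1{(1+t/\sqrt q)^2(\lambda-z)}=m_d\sum_{j\ge0}r_j(\lambda)t^j .
\]
Also $r_j(\lambda)=\sum_{i\le j}\psi_iU_{j-i}(\lambda/2)$, where the $U_j$ are the Chebyshev polynomials of the second kind and $|\psi_i|\le2q^{-i/2}$. By (T1),
\begin{equation}\label{rnorm}
\|r_j(W')\Pi\|\le C(j+1)\exp(jn^{-1/4}).
\end{equation}
On $\cD_0$ we have $|t|\le e^{-c\eta_0}$. So the series may be cut at $J=\lceil\eta_0^{-1}(\log n)^2\rceil$, with an error $O(n^{-10})$. Put $k_j=2\ell+2+j$ and
\begin{equation}\label{xi}
\xi_j=\sum_{\alpha\ne\beta}\sigma_\alpha\sigma_\beta\,h_j(\omega_\alpha,\omega_\beta),\qquad
h_j(\omega_\alpha,\omega_\beta)=\frac1L\sqrt{\frac{dN}{2q}}\;\chi_\alpha^Tr_j(W')\Pi\chi_\beta .
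\end{equation}
Then \eqref{large} becomes
\[
Y=\sqrt{\frac{2d}{qN}}\;m_d\sum_{j=0}^J\xi_jt^{k_j}+O\Big(\frac1{\sqrt n\log n}\Big).
\]

Let $\Phi(t)=(1-t^2)/(1-t^2/q)$ and $t_u=t(u+i\eta_0)$. We have $m_dt^k\,dz=\Phi(t)t^{k-1}dt$. Moreover $|m_d|,|t|\le1/\eta$, and $\Phi'$ is bounded on the unit disc. An integration by parts gives, for $k\ge1$,
\[
\int_{\eta_0}^Tm_dt^k\,d\eta=i\int_0^{t_u}\Phi(t)t^{k-1}dt+O(T^{-k})=\frac{i\,\Phi(t_u)t_u^k}k+O(k^{-2}).
\]
We insert this, \eqref{small} and \eqref{far} into Lemma \ref{smooth}. Its hypothesis holds because $n^{-1/2}\eta_*^{-1+\kappa}\to0$. The scales below $\eta_0$ contribute $O(n^{-1/2}\eta_0^\kappa)$.

By Lemma \ref{clt}, $\E\xi_j^2\le C$. Hence the errors $O(k_j^{-2})$ add up to $O_p(1/g)$. Likewise, the terms with $j<j_0:=\lceil g^{1/4}\rceil$ add up to $O_p(g^{-3/4})$. By the same lemma we may replace $\xi_{j_0},\dots,\xi_J$ by independent standard Gaussian variables $Z_j$, on an enlarged probability space. Define
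\begin{equation}\label{Xi}
\Xi(t)=\Im\Big[\Phi(t)\sum_{j=j_0}^J\frac{Z_jt^{k_j}}{k_j}\Big].
\end{equation}
We have proved that
\begin{equation}\label{main}
\sup_{|u|\le2}\Big|\sqrt n\,\big(H_x(u)-F_d(u)\big)-\frac1\pi\sqrt{\frac{2dn}{qN}}\;\Xi(t_u)\Big|=O_p(g^{-3/4}).
\end{equation}

\medskip\noindent\textbf{Step 4. Conclusion.} We have $N/n\to1$. By Lemma \ref{gauss}, $\sup_{|u|\le2}|\Xi(t_u)|$ is asymptotic in probability to $(2q/d)\sqrt{\log g/g}$. So \eqref{main} gives Theorem \ref{thm2}, with the constant $\frac1\pi\sqrt{2d/q}\cdot2q/d=\frac2\pi\sqrt{2q/d}$. The statement for $F^W$ follows from (T1) applied to $\cG$.

Write $u_i=2\cos\vartheta_i$. By Lemma \ref{gauss}, the Gaussian variables $\sqrt g\,\Xi(t_{u_i})$ are asymptotically independent, with variances $|\Phi(e^{i\vartheta_i})|^2/2$. Since
\begin{equation}\label{density}
f_d(2\cos\vartheta)=\frac d{\pi q}\,\frac{\sin\vartheta}{|1-e^{2i\vartheta}/q|^2},
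\end{equation}
we have $\frac{2d}{\pi^2q}\cdot\frac12|\Phi(e^{i\vartheta})|^2=\frac4\pi\sin\vartheta\,f_d(2\cos\vartheta)$. Theorem \ref{thm3} now follows from \eqref{main}. \qed

\section{Appendix I}\label{app1}

Let $\Lambda(\cG',z)$ be the average of $\min(1,\|G'_{\omega\omega}(z)-P\|^2)$ over all directed edges $\omega$ of $\cG'$. A function of several sampled edges is called \emph{canonical} if its mean in each variable vanishes. We write $\E_1$ and $\E_2$ for the means in the first and second variable.

\begin{lem}\label{moments}
Let $\cG'$ be typical and $z\in\cD$. With expectations taken over the sample,
\begin{gather*}
\E\cN(\Eo)^2\le C(\mu+\zeta^2),\qquad\E\cN(\Eo)^4\le C(\mu^2+\mu q^{-R}+\zeta^4),\\
\E\cN(\Ed)^2\le C\big(M\Lambda(\cG',z)+M^2n^{-9/5}\eta^{-2}\big).
\end{gather*}
\end{lem}
\begin{proof}
If $\varepsilon,\varepsilon'$ are independent vectors of random signs, then $\|Bv\|^2=\E|\varepsilon^TBv|^2$ and $\|B\|_{HS}^2=\E|\varepsilon^TB\varepsilon'|^2$. By Jensen's inequality it suffices to bound $v^TBv'$ for all $v,v'$ with entries of modulus at most $1$.

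Write $v^T\Eo v'=\sum_{\alpha\ne\beta}h_{\alpha\beta}(\omega_\alpha,\omega_\beta)$. By (T2) and the Ward identity $\sum_b|G'_{ab}|^2=\Im G'_{aa}/\eta$, each kernel $h$ satisfies
\begin{equation}\label{kernel}
|h|\le Cq^{-R/2},\qquad\E_1|h|^2+\E_2|h|^2\le\frac C{n\eta}.
\end{equation}
Every row of $G'$ sums to $1/(d/\sqrt q-z)=O(1)$, and only $O(q^R)$ edges lie within distance $R$ of a given edge. Hence $|\E_1h|+|\E_2h|\le Cq^R/n$. Replacing each $h$ by the canonical kernel $h-\E_1h-\E_2h+\E h$ changes the sum by $O(\zeta)$ and preserves \eqref{kernel}.

The canonical sum has second moment $O(\mu)$. Its fourth moment is a sum over multigraphs with four edges and no vertex of degree one. A quadruple edge contributes $O(\mu q^{-R})$. The other possibilities are two double edges, a triangle with one double edge, and a four-cycle. By \eqref{kernel} and the Cauchy--Schwarz inequality, each contributes $O(M^4/(n\eta)^2)=O(\mu^2)$.

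The diagonal blocks are independent, and $\E\|\cE_{\alpha\alpha}\|^2\le C\Lambda$ by (T2). Let $m'=N^{-1}\tr G'$. The identity $\sum_{b\sim a}G'_{ab}=\sqrt q\,(1+zG'_{aa})$, and its analogue on the tree, give $\|\E\cE_{\alpha\alpha}\|\le C|m'-m_d|$. By (T1) this is at most $Cn^{-9/10}/\eta$. The last bound follows.
\end{proof}

\begin{lem}\label{Lambda}
Let $\cG'$ be a uniform $d$-regular graph on $N\in[3n/4,n]$ vertices, and let $z\in\cD$. Then
\[
\Lambda_N:=\E\Lambda(\cG',z)\le C\big((n\eta)^{-1}+n^{-4/5}\big).
\]
\end{lem}
\begin{proof}
Let $N\ge2n/3$. By symmetry, $\Lambda_N$ is the expected average over the edges leaving vertex $1$. Apply Lemma \ref{resample}(b) to the graph on $N$ vertices, with $s=1$ and $L\asymp n^{\fb/2}$. The smaller graph has $N'\ge N-\sqrt n$ vertices. Choose $R$ with $q^R\asymp n^{2\fb}$.

Outside an event of probability $O(n^{-4/5})$, the coupling succeeds, the smaller graph is typical, $\Omega_R$ holds, and no sampled vertex is exceptional. Then all entries of $\cE$ are $O(n^{-\fb})$. So $\ell\|\cE\|$ and $\ell\|\cE v_b\|$ are $O(\ell L^{3/2}n^{-\fb})=o(1)$, and the bound in Lemma \ref{resample}(b) is at most $C\cN(\cE)/L$, with $v=v_a$ and $v'=v_b$. Lemma \ref{moments} gives
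\begin{align*}
\Lambda_N&\le CL^{-2}\big(\mu+\zeta^2+L\Lambda_{N'}+L^2n^{-9/5}\eta^{-2}\big)+Cn^{-4/5}\\
&\le C\big((n\eta)^{-1}+n^{-4/5}\big)+Cn^{-\fb/2}\Lambda_{N'} .
\end{align*}
Iterate this $\lceil2/\fb\rceil$ times and use $\Lambda\le1$.
\end{proof}

\begin{lem}\label{clt}
Fix a typical $\cG'$, and define $\xi_j$ by \eqref{xi}. Then $\E\xi_j^2\le C$ for $0\le j\le J$. Moreover, $\xi=(\xi_{j_0},\dots,\xi_J)$ can be coupled with a standard Gaussian vector $Z$ so that $\E\|\xi-Z\|$ is negligible, uniformly in $\cG'$.
\end{lem}
\begin{proof}
Recall that $J$ and $n/L^2$ are bounded by powers of $\log n$. By \eqref{rnorm}, $\|r_j(W')\Pi\|\le CJ$ for $j\le J$.

\emph{Covariances.} The kernels $h_j$ are symmetric. They are canonical because $\Pi\,\E\chi_\alpha=0$. We have $\E\chi_\alpha\chi_\alpha^T=\frac2Nw(W')$, where $w(\lambda)=1+\sqrt q\,\lambda/d$. Hence
\[
\E\xi_j\xi_k=\frac dq\,\frac{M-1}M\,\frac1N\tr\big[(r_jr_kw^2)(W')\Pi\big]=\frac dq\int r_jr_kw^2\,dF_d+O(n^{-1/3}).
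\]
The last step uses (T1), since the $r_j$ and their derivatives are bounded by powers of $J$ on $|\lambda|\le2+n^{-1/2}$.

Put $\lambda=2\cos\vartheta$, so that $w=\frac qd|1+e^{i\vartheta}/\sqrt q|^2$. By \eqref{density} and the formula for $r_j$,
\[
\frac dq\,w^2\,dF_d=\frac2\pi\,\frac{\sin^2\vartheta}{|\psi(e^{i\vartheta})|^2}\,d\vartheta,\qquad
r_j\sin\vartheta=\Im\big[e^{i(j+1)\vartheta}\psi(e^{-i\vartheta})\big]+O(q^{-j/2}).
\]
This gives $\E\xi_j^2\le C$. Up to an error $O(q^{-\min(j,k)/2})$, the main term of $\E\xi_j\xi_k$ equals
\[
\delta_{jk}-\frac1{2\pi}\int_{-\pi}^\pi e^{i(j+k+2)\vartheta}\,\frac{\psi(e^{-i\vartheta})}{\psi(e^{i\vartheta})}\,d\vartheta .
\]
The integral is exponentially small in $j+k$, because $\psi(1/t)/\psi(t)$ is analytic near the unit circle. So $\E\xi_j\xi_k-\delta_{jk}$ is negligible for $j,k\ge j_0$.

\emph{Entries.} The matrix $r_j(W')\Pi$ is the coefficient of $t^j$ in $-t^{-1}\psi(t)G'(t+1/t)\Pi$. Apply Cauchy's formula on $|t|=1-1/J$, where this function has norm $O(J^2)$ by \eqref{rnorm}. Outside arcs of length $O(Jn^{-3/5})$, the point $t+1/t$ or its conjugate lies in $\cD$. There, for non-exceptional $a$, (T3) shows that the $(a,b)$ entry is
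\[
(t/\sqrt q)^{\dist(a,b)}(1+t/\sqrt q)^{-2}+O(n^{-\fb}).
\]
Hence $|(r_j(W')\Pi)_{ab}|\le(j+1)q^{-j/2}+Cn^{-\fb}$, which is negligible for $j_0\le j\le J$.

Each row of $r_j(W')\Pi$ has norm $O(J)$, and at most $n^{1/10}$ rows are exceptional. Therefore, for $j_0\le j\le J$,
\begin{equation}\label{h4}
M^2\E h_j^4\le\frac C{L^2}\sum_{a,b}(r_j(W')\Pi)_{ab}^4\quad\text{is negligible},\qquad\E_2h_j^2\le\frac{CJ^2}{L^2}.
\end{equation}
Let $(h_j\star h_k)(\omega,\omega')=\E[h_j(\omega_1,\omega)h_k(\omega_1,\omega')]$. This kernel has the form $\chi^TB\chi'$ with $\|B\|\le CJ^2/L^2$. So
\begin{equation}\label{star}
M^4\E(h_j\star h_k)^2\le CM^4\|B\|^2/N\le CJ^4/N .
\end{equation}

\emph{Gaussian approximation.} Let $V_\alpha$ be the vector with entries $V_{\alpha j}=\sigma_\alpha\sum_{\beta\ne\alpha}\sigma_\beta h_j(\omega_\alpha,\omega_\beta)$, $j_0\le j\le J$. Then $\xi=\sum_\alpha V_\alpha$. The vector $\xi-2V_\alpha$ does not involve $\omega_\alpha$, and $V_\alpha$ has mean zero in $\omega_\alpha$. For smooth $f$, Taylor's formula gives
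\begin{align}
\E\,\xi_jf(\xi)&=\sum_\alpha\E\,V_{\alpha j}\big(f(\xi)-f(\xi-2V_\alpha)\big)\notag\\
&=\sum_k\E\,A_{jk}\,\partial_kf(\xi)+O\Big(\sup\|\nabla^2f\|\sum_\alpha\E\|V_\alpha\|^3\Big),\label{stein}
\end{align}
where $A_{jk}=2\sum_\alpha V_{\alpha j}V_{\alpha k}$. By \eqref{h4}, $\sum_\alpha\E V_{\alpha j}^4\le C(M^2\E h_j^4+J^4/L)$ is negligible. Since $\sum_\alpha\E V_{\alpha j}^2\le C$, the sum $\sum_\alpha\E\|V_\alpha\|^3$ is negligible too.

Next, $\E A_{jk}=\E\xi_j\xi_k$ and
\[
\tfrac12A_{jk}=\sum_{\alpha\ne\beta}(h_jh_k)(\omega_\alpha,\omega_\beta)+\sum_{\alpha,\beta,\gamma\ {\rm distinct}}\sigma_\beta\sigma_\gamma\,h_j(\omega_\alpha,\omega_\beta)h_k(\omega_\alpha,\omega_\gamma).
\]
The first sum has variance at most $C(M^2\E h_j^2h_k^2+J^4/L)$. In the second, write each product as $(h_j\star h_k)(\omega_\beta,\omega_\gamma)$ plus a canonical function of three variables. Its second moment is then at most $C(M^4\E(h_j\star h_k)^2+J^4/L)$. By \eqref{h4} and \eqref{star}, $\E|A_{jk}-\delta_{jk}|$ is negligible.

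Let $\Psi$ be $1$-Lipschitz, and let $\Psi_\epsilon$ be its convolution with the Gaussian law of covariance $\epsilon^2I$, where $\epsilon\le1$. Then $|\Psi_\epsilon-\Psi|\le\epsilon\sqrt J$, and the partial derivatives of $\Psi_\epsilon$ of orders two and three are $O(\epsilon^{-2})$. Take $Z$ independent of $\xi$ and differentiate $\E\Psi_\epsilon(\sqrt\theta\,\xi+\sqrt{1-\theta}\,Z)$ in $\theta\in(0,1)$. By \eqref{stein} and Gaussian integration by parts, the derivative is at most $\epsilon^{-2}$ times a negligible quantity. We may take $\epsilon$ to be any negative power of $\log n$. So $\E\Psi(\xi)-\E\Psi(Z)$ is negligible, uniformly in $\Psi$. Kantorovich duality gives the coupling.
\end{proof}

\begin{lem}\label{gauss}
For the process \eqref{Xi}, we have $\sqrt{g/\log g}\,\sup_{|u|\le2}|\Xi(t_u)|\to2q/d$ in probability. For fixed $u=2\cos\vartheta$ and $u'\ne u$ in $(-2,2)$,
\[
g\,\E\,\Xi(t_u)^2\to\tfrac12|\Phi(e^{i\vartheta})|^2,\qquad g\,\E\,\Xi(t_u)\Xi(t_{u'})\to0 .
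\]
\end{lem}
\begin{proof}
The exponents in \eqref{Xi} run from $k_{j_0}\sim g$ to $k_J$, and $k_J/g\to\infty$. Since $\sum_k\min(1,k|t-t'|)^2k^{-2}\le C|t-t'|$,
\begin{equation}\label{incr}
\E|\Xi(t)-\Xi(t')|^2\le C|t-t'|\qquad\text{for }|t|,|t'|\le1 .
\end{equation}
Let $t=e^{-i\vartheta}$ and $t'=e^{-i\vartheta'}$ with $\vartheta,\vartheta'\in[0,\pi]$. Then
\[
2\,\E\,\Xi(t)\Xi(t')=\Re\Big[\Phi(t)\overline{\Phi(t')}\sum_k\frac{(t\bar t')^k}{k^2}-\Phi(t)\Phi(t')\sum_k\frac{(tt')^k}{k^2}\Big].
\]
For $|\rho|=1$, Abel summation gives $|\sum_k\rho^kk^{-2}|\le Cg^{-2}/|1-\rho|$. Also $|\Phi(t)|\le C\sin\vartheta\le C|1-tt'|$. Therefore, uniformly in $\vartheta\neq\vartheta'$,
\begin{equation}\label{cov}
\E\,\Xi(t)^2=\frac{|\Phi(t)|^2+o(1)}{2g},\qquad|\E\,\Xi(t)\Xi(t')|\le\frac C{g^2|\vartheta-\vartheta'|}.
\end{equation}
For $u=2\cos\vartheta$ we have $|t_u-e^{-i\vartheta}|\le C\sqrt{\eta_0}\le Cg^{-4}$. With \eqref{incr} and \eqref{cov}, this proves the second assertion.

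The maximum of $|\Phi|$ on the unit circle is $2q/d$, attained at $\pm i$. Fix a small $\epsilon>0$. Since $\Xi$ is harmonic and $\Xi(\bar t)=-\Xi(t)$, its maximum modulus on the disc is attained on the lower half circle. Take a grid there of mesh $h=g^{-1-\epsilon}$. By \eqref{cov} and a union bound, the maximum over the grid is at most $(2q/d)\sqrt{(1+2\epsilon)\log g/g}$ with probability $1-o(1)$. By \eqref{incr}, Dudley's bound and Gaussian concentration, the largest oscillation within a cell is $O_p(\sqrt{h\log(1/h)})=o_p(g^{-1/2})$. This gives the upper bound.

For the lower bound, take points $\vartheta_i\in[\pi/2-\epsilon,\pi/2+\epsilon]$ with spacing $g^{-1+\epsilon}$. By \eqref{cov}, the variables $\Xi(e^{-i\vartheta_i})$ have correlations $O(g^{-\epsilon})$. Slepian's comparison with equicorrelated variables shows that their maximum is at least $(2q/d-C\epsilon)\sqrt{\log g/g}$ with probability $1-o(1)$. By \eqref{incr}, replacing these at most $g$ points by the corresponding $t_u$ changes the maximum by $O_p(g^{-3/2})$. Let $\epsilon\to0$.
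\end{proof}

\section{Appendix II}\label{app2}

\begin{lem}[Hypercontractivity; {\cite[Section 3]{MOO}}]\label{hyper}
If $\E X^{16}<\infty$, there is $C_X$ such that every real polynomial $f$ of degree at most four in independent copies of $X$ satisfies $\E f^4\le C_X(\E f^2)^2$.
\end{lem}

This is the inequality for multilinear polynomials in orthonormal ensembles. It is applied to the orthonormal polynomials of $X$ of degree at most four, on whose span the $L^2$ and $L^4$ norms are equivalent.

In the next two lemmas, $\cG'$ is a uniform $d$-regular graph on $N$ vertices, $d\ge3$ is fixed, and $N$ is large.

\begin{lem}[{\cite[Theorem 1.1]{HMY2}}]\label{rigid}
Fix a small $\mathfrak a>0$, and define $\gamma_i$ by $1-F_d(\gamma_i)=(i-1/2)/(N-1)$, with the value $-2$ if the right side exceeds $1$. With probability at least $1-N^{-1+\mathfrak a}$,
\[
|\lambda_i(W')-\gamma_i|\le CN^{-2/3+\mathfrak a}\min(i,N-i+1)^{-1/3}\qquad\text{for }2\le i\le N .
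\]
\end{lem}

\begin{lem}[{\cite[Propositions 2.1 and 2.12, Theorem 4.2]{HY}, as restated in \cite[Section 2.1]{HMY1}}]\label{local}
Fix a small $\mathfrak c>0$ and a sufficiently small $\mathfrak r>0$. Put $\mathfrak R=(\mathfrak c/4)\log_qN$ and $r=\mathfrak r\log_qN\le\mathfrak R/4$. For vertices $a,b$, extend the union of their balls of radius $r$ to an infinite $d$-regular graph by attaching trees, and let $\widehat G_{ab}$ be the entry of its resolvent. With probability $1-O(N^{-1+\mathfrak c})$, at most $N^{\mathfrak c}$ vertices have a cycle in their ball of radius $\mathfrak R$, and
\[
|\widehat G_{ab}|\le Cq^{-\dist(a,b)/2},\qquad|G'_{ab}-\widehat G_{ab}|^2\le C(\log N)^{100}\big(N^{-\mathfrak r}+(N\eta)^{-1/2}\big)
\]
for all $a,b$ and all $z$ in a fixed bounded set with $\eta\ge N^{-2/3}$.
\end{lem}

We deduce the statement about typical graphs made in Section \ref{strategy}. Take $\mathfrak a,\mathfrak c\le1/20$. Since $f_d$ vanishes like a square root at $\pm2$, Lemma \ref{rigid} gives $\|F^{W'}-F_d\|\le CN^{-1+3\mathfrak a/2}$, and (T1) follows. Lemma \ref{local} gives (T2) for small $\fb$. Suppose that the ball of radius $\mathfrak R$ around $a$ is a tree. If $\dist(a,b)\le2r$, then $\widehat G_{ab}=m_d(t/\sqrt q)^{\dist(a,b)}$. Otherwise both quantities are $O(N^{-\mathfrak r})$. This gives (T3).

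\section{Resampling Part}\label{last}

We prove Lemma \ref{resample}.

\subsection{The coupling}

Let $\cT$ be a fixed labelled forest with roots $1,\dots,s$, each component being the ball of radius $\ell$ in the $d$-regular tree. Each leaf has $q$ free half-edges. Each component has $dq^\ell$ of them, which is an even number. Group the $L$ half-edges into $M$ ordered pairs, with both members of a pair in the same component. Let $\sigma_\alpha$ be the sign of $x$ at the root of the component of the $\alpha$th pair. Put $N=n-|\cT|\ge n-2L$, and note that $Nd$ is even.

Take a uniform $\cG'$ on the other $N$ vertices, and a sample. With probability $1-O(L^2/n)$ the sampled edges form an induced matching. In that case, delete them and attach $a_\alpha$ and $b_\alpha$ to the $\alpha$th pair of half-edges.

The result is a simple $d$-regular graph in which $\cT$ is an induced subgraph whose $L$ outer neighbors are distinct and pairwise non-adjacent. Every such graph arises in exactly $(q!)^{L/q}$ ways, one for each assignment of outer neighbors to half-edges. Indeed, such an assignment determines $\cG'$ and the sample. So, given the matching event, the result is uniform among these graphs.

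After a uniform relabelling of the vertices other than $1,\dots,s$, it has the law of $\cG$ conditioned on the following event: the ball of radius $\ell+1$ around $\{1,\dots,s\}$ induces a forest with $s$ components. This event fails with probability $O(L^2/n)$. To see this, explore the ball in the configuration model. There are $O(L)$ steps, and each meets an explored vertex with probability $O(L/n)$. The configuration model is simple with probability bounded below \cite{Wor}. The coupling follows.

\subsection{The expansion}

Let $U$ be the set of the $2M$ sampled vertices, let $V=\cT\cup U$, and let $\mathsf P$ be the block diagonal matrix with $M$ blocks $P$. Then $G'_{UU}=\mathsf P+\cE$. This matrix is invertible because its imaginary part is positive definite. The surgery changes the normalized adjacency matrix of $\cT\sqcup\cG'$ by a matrix $B$ supported on $V\times V$. By the Schur complement formula,
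\[
(G_{VV})^{-1}=\big[(W_\cT-z)\oplus(\mathsf P+\cE)^{-1}\big]+B .
\]
Now perform the same surgery with $\cG'$ replaced by $M$ disjoint infinite $d$-regular trees, each with one marked edge. The result consists of $s$ infinite $d$-regular trees. Its resolvent $\mathsf G$ satisfies the same formula with $\cE=0$. Hence $(G_{VV})^{-1}=(\mathsf G_{VV})^{-1}-D$, where $D=\mathsf P^{-1}\cE(\mathsf P+\cE)^{-1}$ is supported on $U\times U$.

Put $\Gamma=\mathsf P^{-1}-\mathsf P^{-1}\mathsf G_{UU}\mathsf P^{-1}$. In the infinite forest, $U$ is the union of the spheres of radius $\ell+1$ around the roots. A vertex of $U$ has $O(q^k)$ vertices of $U$ at distance $2k$, for $k\le\ell+1$. So the absolute row sums of $\mathsf G_{UU}$ are $O(\ell)$, and $\|\Gamma\|\le C\ell$ on $\cD$.

If $\ell\|\cE\|\le c$, then $\|\Gamma\cE\|\le1/2$. We have $I-\mathsf G_{UU}D=\mathsf P(I+\Gamma\cE)(\mathsf P+\cE)^{-1}$. For $a,b\in\cT$, put $\pi_a=\mathsf P^{-1}\mathsf G_{Ua}$. The Woodbury formula gives
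\begin{equation}\label{wood}
G_{ab}-\mathsf G_{ab}=\pi_a^T\cE(I+\Gamma\cE)^{-1}\pi_b=\pi_a^T\cE\pi_b-(\cE\pi_a)^T(I+\Gamma\cE)^{-1}\Gamma(\cE\pi_b).
\end{equation}
If $s=1$ and $a$ is the root or one of its neighbors, the entries of $\pi_a$ are $O(q^{-\ell/2})=O(L^{-1/2})$. This proves (b).

For (a), we have $x^T\mathsf Gx=m_d$ and $m_dP^{-1}(1,1)^T=(1+t/\sqrt q)^{-1}(1,1)^T$. Therefore
\[
\sum_ax_a\pi_a=\frac{(t/\sqrt q)^{\ell+1}}{\sqrt s\,(1+t/\sqrt q)}\;v .
\]
Multiply \eqref{wood} by $x_ax_b$ and sum over $a,b$. Since $sq^{\ell+1}=qL/d$, this gives \eqref{lin}. \qed

\end{document}
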